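\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\overline{\eps}}
\newcommand{\heps}{\widehat{\eps}}
\newcommand{\hrho}{\widehat{\rho}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\NB}{\mathsf{NB}}
\newcommand{\hop}{\operatorname{hop}}
\newcommand{\ul}{\underline{u}}

\title{Recovering geodesic spaces from directed unweighted graphs\\ by tug-of-war}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Points are sampled from an unknown compact geodesic space, and each links to other points within its own unknown radius. We recover all distances, up to one common factor, from the resulting directed unweighted graph. The space may be a manifold, a tree, a sub-Riemannian space or a fractal. We assume that the rescaled radii have a continuous limit, but need neither smoothness nor knowledge of the dimension. On manifolds of dimension at least two, and on many singular spaces, the radii may even be chosen by an adversary.

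When balls of radius $s$ have mass of order $s^d$, degree $\omega(\sqrt{n\log n})$ suffices, whatever $d$ is. This threshold is sharp for every integer $d\geq 1$: at degree $o(\sqrt{n\log n})$, two different geometries can generate the same graph. The estimator runs in polynomial time and is a cross-ratio of four values of the tug-of-war game played on the graph.
\end{abstract}

\section{Introduction}

Many networks record who is close to whom without recording how close. A product points to similar products and a person names a few friends, and each vertex applies its own standard of closeness. Hashimoto-Sun-Jaakkola \cite{HSJ} modeled such data by hidden points $x_1,\dots,x_n$, with an edge from $x_i$ to each point within an unknown radius $\eps_n(x_i)$. They asked whether the distances can be recovered from the edges alone. Counting hops does not work, because a hop is long in one region and short in another. The unknown radii of distant vertices must somehow be compared.

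Their solution reads the radii from the stationary distribution of a random walk. It requires a smooth Euclidean domain of known dimension and a differentiable density, so that the walk has a diffusion limit with explicit coefficients. The hidden space of a network, however, need not be Euclidean. It may branch, change dimension from place to place, or have no differentiable structure. The question makes sense in any metric space.

We answer it for geodesic spaces, in which any two points are joined by a path whose length is their distance. Some such assumption is needed, since a metric and its square root have the same balls.

In place of the random walk we use a game. A token sits on a vertex. One player wants to bring it to $a$ and the other to $b$, and at each turn a fair coin decides who moves it along an outgoing edge. The out-neighborhood of $x$ is centered at $x$, so both players have the same reach there, whatever that reach is. Hence the winning probabilities follow true distances and not hop counts. Started about $m$ hops from $a$, the second player wins with probability close to $m\eps_n(a)/\rho(a,b)$, where $\rho$ is the hidden metric. Exchanging $a$ and $b$ and dividing gives $\eps_n(a)/\eps_n(b)$, which is the missing comparison.

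\subsection{Relation to prior work}

Recovery from unweighted $k$-nearest neighbor graphs was proposed by von Luxburg-Alamgir \cite{vLA} and studied through ordinal embedding by Terada-von Luxburg \cite{TvL}. The distortion of hop counts was identified in \cite{AvL}. The result of \cite{HSJ} holds in $\RR^d$ at degree $\omega(n^{2/(d+2)}\log(n)^{d/(d+2)})$, under an equicontinuity hypothesis on the stationary distribution; see \cite{Bonis} for Wasserstein bounds on that distribution. Our degree requirement is weaker than that of \cite{HSJ} for $d=1$, the same for $d=2$, and stronger for $d\geq3$. Theorem \ref{thm:lower} shows that it cannot be relaxed over general spaces.

The results we know of in general metric spaces assume that closeness means the same thing at every vertex. Parthasarathy-Sivakoff-Tian-Wang \cite{PSTW} treat geodesic spaces with one common radius. Huang-Jiradilok-Mossel \cite{HJM1,HJM2} treat manifolds and metric measure spaces with one common link function. Le Gouic \cite{LG} recovers a geodesic space from all comparisons between pairs of distances, and names unweighted neighborhood graphs as the harder motivating problem. The order $\sqrt{n\log n}$ appears as a sufficient condition in work of Arias-Castro \cite{AC}, for Euclidean data and with all distance comparisons inside each neighborhood observed in addition to the graph.

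Our tools come from the theory of the infinity Laplacian. Random-turn games on directed graphs were studied in \cite{Richman}, and tug-of-war on length spaces by Peres-Schramm-Sheffield-Wilson \cite{PSSW}. Comparison with distance cones is due to Crandall-Evans-Gariepy \cite{CEG}; quadratic perturbations of cones appear in \cite{PSSW}, and a graph version in \cite{BCR}. Closest to our starting point, Flores-Calder-Lerman \cite{FCL} showed that for smooth Euclidean densities the infinity Laplacian of the directed $k$-nearest neighbor graph forgets the density. That is a drawback in semi-supervised learning, and it is the property we exploit. Section \ref{sec:wild} adapts two Euclidean facts: the Harnack inequality of \cite{LM} and the conical behavior at isolated singularities proved in \cite{SWY}. We prove every statement about the game that we use.

\section{Main results and proof outline}

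\subsection{Problem setup}

Let $(X,\rho)$ be a compact geodesic space, scaled to have diameter $1$, and write $B(x,s)$ for its open balls. Let $x_1,x_2,\dots$ be independent draws from a nonatomic probability measure $\mu$ on $X$. We observe a directed graph $G_n$ on $\cX_n=\{x_1,\dots,x_n\}$, but not the positions of its vertices. Let $\NB_n(x)$ consist of $x$ and its out-neighbors. The graph carries no unit of length, so we use $\rho_{12}=\rho(x_1,x_2)$ as the unit.

\begin{quote}
From $G_n$ alone, estimate $\rho(x_i,x_j)/\rho_{12}$ consistently.
\end{quote}

We refer to the following conditions as ($\star$). None of the quantities in them is known to the estimator.
\begin{itemize}
\item There are constants $c_0>0$ and $d\geq1$ with $\mu(B(x,s))\geq c_0s^d$ for all $x\in X$ and $0<s\leq1$.
\item Each vertex has a radius $\eps_n(x)$, which may depend on the whole sample. Almost surely, for large $n$, all radii lie in $[g_n,\overline g_n]$, where these deterministic sequences satisfy
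\begin{equation}\label{eq:degree}
\overline g_n\to0\qquad\text{and}\qquad ng_n^d=\omega\big(\sqrt{n\log n}\big).
\end{equation}
\item There is $\lambda>0$ such that, given the points and radii, the ordered pairs $(x,y)$ with $0<\rho(x,y)<\eps_n(x)$ are edges independently, each with probability at least $\lambda$. Every edge $(x,y)$ satisfies $\rho(x,y)\leq\eps_n(x)+\eta_n\eps_n(x)^2$, for a deterministic sequence $\eta_n\to0$.
\end{itemize}
If $\mu(B(x,s))\asymp s^d$ and $\eps_n\asymp g_n$, then $ng_n^d$ is the order of the out-degrees.

\begin{remark}
The graph joining $x$ to every point of $B(x,\eps_n(x))$ has $\lambda=1$ and $\eta_n=0$; we call it the \emph{ball graph}. Taking $\lambda<1$ allows every vertex its own truncated kernel. The term $\eta_n$ allows the graph to be built from ambient Euclidean distances on a smooth compact domain or submanifold. There the intrinsic metric satisfies $|x-y|\leq\rho(x,y)\leq|x-y|+O(|x-y|^3)$ \cite{BLW}.
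\end{remark}

\subsection{Statement of results}

Let $\hop(x,y)$ be the graph distance in $G_n$ with directions ignored. Fix integers $m>\ell$; we take $\ell=2$ except in Section \ref{sec:annulus}. Put $T(a)=\{x:\hop(a,x)\leq\ell\}$, and call two vertices \emph{separated} if their hop distance exceeds $2m$. For a function $v$ on the vertices, let
\[
Mv(x)=\frac12\Big(\max_{y\in\NB_n(x)}v(y)+\min_{y\in\NB_n(x)}v(y)\Big).
\]
For separated $a,b$, define $u_{ab}$ by
\begin{equation}\label{eq:game}
u_{ab}=0\ \text{ on }T(a),\qquad u_{ab}=1\ \text{ on }T(b),\qquad u_{ab}=(1-1/n)\,Mu_{ab}\ \text{ elsewhere}.
\end{equation}
This is the value of the tug-of-war game, slightly discounted. The right side of \eqref{eq:game} is a contraction in the maximum norm, so the solution exists, is unique, and takes values in $[0,1]$. Set
\[
U(a,b)=\max\{u_{ab}(x):\hop(a,x)\leq m\}.
\]

For each vertex $a$ we select a reference vertex $o$ far from $a$. Take $(o,o')=(x_1,x_2)$ if $u_{x_1x_2}(a)\geq1/2$, and $(o,o')=(x_2,x_1)$ otherwise. Our estimators are
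\begin{equation}\label{eq:est}
\hrho_n(a,b)=\frac{U(a,o)\,U(o,o')}{U(a,b)\,U(o,a)}
\qquad\text{and}\qquad
\heps_n(a)=\frac{U(a,o)\,U(o,o')}{m\,U(o,a)}.
\end{equation}
An undefined expression is set to zero. In particular $\hrho_n(a,b)=0$ when $a,b$ are not separated.

The first result makes the assumption of \cite{HSJ} on the radii and no further assumption on the space.

\begin{thm}[All geodesic spaces]\label{thm:main}
Assume $(\star)$, and suppose that $\max_{x\in\cX_n}|g_n^{-1}\eps_n(x)-\beps(x)|\to0$ a.s.\ for a deterministic continuous function $\beps>0$ on $X$. Let $m=\lceil\sqrt{H_n}\rceil$, where $H_n$ is the hop diameter of $G_n$. Then a.s.
\[
\max_{a,b\in\cX_n}\left|\hrho_n(a,b)-\frac{\rho(a,b)}{\rho_{12}}\right|\to0
\qquad\text{and}\qquad
\max_{a\in\cX_n}\left|\frac{\rho_{12}\,\heps_n(a)}{\eps_n(a)}-1\right|\to0.
\]
\end{thm}

The empirical measure converges to $\mu$, so this recovers the metric measure space $(X,\rho,\mu)$ up to scale. On manifolds it gives explicit estimates of dimension and density. Let $V_d$ be the volume of the Euclidean unit ball.

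\begin{cor}
In Theorem \ref{thm:main}, let $X$ be a $d$-dimensional Riemannian manifold, possibly with boundary, let $\mu$ have a continuous density $p>0$, and let $\lambda=1$. Then a.s., for every $i$,
\[
\frac{\log(|\NB_n(x_i)|/n)}{\log\heps_n(x_i)}\to d
\qquad\text{and}\qquad
\frac{|\NB_n(x_i)|}{nV_d\,\heps_n(x_i)^d}\to\rho_{12}^d\,p(x_i).
\]
\end{cor}
\begin{proof}
The point $x_i$ is a.s.\ interior. For fixed $t>0$ and large $n$, $|\NB_n(x_i)|$ lies between the sample counts of the balls of radii $(1\pm t)g_n\beps(x_i)$. Chernoff's bound and Borel-Cantelli give $|\NB_n(x_i)|\sim nV_d\,p(x_i)\eps_n(x_i)^d$. Now apply Theorem \ref{thm:main}.
\end{proof}

Under a local condition on the space, continuity of the radii can be dropped entirely. A \emph{tangent cone} at $a$ is a pointed Gromov-Hausdorff limit of $(X,\rho/s_j,a)$ along some sequence $s_j\downarrow0$.

\begin{defn}[Conical]
A point $a\in X$ is \emph{conical} if some tangent cone at $a$ is one of the following, pointed at its apex: a closed convex cone of dimension at least two in a finite-dimensional normed space, or the Euclidean cone over a compact geodesic space.
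\end{defn}

In finite dimension at least two, all points are conical in Riemannian and reversible Finsler manifolds (with or without smooth boundary), in convex bodies under any norm, and in Alexandrov spaces with curvature bounded below \cite[Chapter 10]{BBI}.

\begin{thm}[Arbitrary radii]\label{thm:wild}
Assume $(\star)$ and let $m=3$. If $\mu$-almost every point is conical, then a.s.
\[
\hrho_n(x_i,x_j)\to\rho(x_i,x_j)/\rho_{12}\qquad\text{for all }i\neq j.
\]
If every point is conical, then for each $t>0$ the convergence is uniform over pairs in $\cX_n$ at distance at least $t$.
\end{thm}

Here an adversary who sees the sample may choose each radius anywhere in $[g_n,\overline g_n]$, and $\overline g_n/g_n$ may diverge. One consequence is that $k$-nearest neighbor graphs can be inverted for discontinuous densities, and even for singular measures.

\begin{cor}
Suppose $c_0s^d\leq\mu(B(x,s))\leq C_0s^{d'}$ for all $x$ and $0<s\leq1$, where $0<d'\leq d$. Let $G_n$ be the directed $k$-nearest neighbor graph, with $k/n\to0$ and $k/n=\omega\big((\log n/n)^{d'/(2d)}\big)$. Then $(\star)$ holds, so Theorem \ref{thm:wild} applies if almost every point is conical. For $d'=d$ the lower bound on $k$ reads $k=\omega(\sqrt{n\log n})$.
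\end{cor}
\begin{proof}
Let $\eps_n(x)$ be the distance to the $k$th neighbor. The edge condition holds with $\lambda=1$ and $\eta_n=0$, however ties are broken. As $k=\omega(\log n)$, Chernoff's bound and Borel-Cantelli place all radii between $g_n=(k/(2C_0n))^{1/d'}$ and $\overline g_n=(3k/(c_0n))^{1/d}$ for large $n$. These satisfy \eqref{eq:degree}.
\end{proof}

Finally, no estimator can improve on \eqref{eq:degree}, even by a logarithmic factor.

\begin{thm}[Sharpness]\label{thm:lower}
For every integer $d\geq1$ there is a compact space $X$ with a probability measure $\mu$ and two geodesic metrics $\rho,\rho'$, in both of which $\mu(B(x,s))\asymp s^d$, with the following properties.
\begin{enumerate}
\item With positive probability, $\dfrac{\rho'(x_3,x_4)}{\rho'(x_1,x_2)}\geq\dfrac75\cdot\dfrac{\rho(x_3,x_4)}{\rho(x_1,x_2)}$.
\item For every positive sequence with $ng_n^d=o(\sqrt{n\log n})$, there are sample-dependent radii $\eps_n,\eps_n'$ such that $g_n^{-1}\eps_n$ and $g_n^{-1}\eps_n'$ converge uniformly to positive Lipschitz functions, and a.s.\ the ball graphs of $(\rho,\eps_n)$ and $(\rho',\eps_n')$ are equal for all large $n$.
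\end{enumerate}
Hence no estimator is consistent for both models.
\end{thm}

For $d=1$, both models are intervals with smooth positive densities.

\subsection{Outline of approach}

There are four steps.
\begin{enumerate}
\item From any vertex $x$, one can move toward any target by $\eps_n(x)$, up to an error $o(\eps_n(x)^2)$. This traps $u_{ab}$ between two distance functions. (Lemmas \ref{lem:random} and \ref{lem:cones})
\item The two bounds nearly agree along a geodesic from $a$ to $b$. If the radii are almost constant near $a$, this determines $U(a,b)$. (Theorem \ref{thm:finite})
\item For arbitrary radii, $U(a,b)$ depends on uncontrolled details of the graph near $a$. At a conical point, those details contribute a factor that is independent of $b$ and cancels in \eqref{eq:est}. (Theorem \ref{thm:ratio})
\item Below the threshold, on a suitable tree, each radius can be placed in an empty annulus of width of order $g_n^2$. A Lipschitz conformal change of metric then alters no edge. (Section \ref{sec:lower})
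\end{enumerate}

The threshold has a simple explanation. The game lasts about $g_n^{-2}$ turns, and each move is imprecise by the spacing $(\log n/n)^{1/d}$ of the sample. The total error is small when $(\log n/n)^{1/d}\ll g_n^2$. In terms of the degree $k=ng_n^d$ this says $k^2\gg n\log n$, and $d$ has disappeared.

\section{Comparison of the game value with distance}

All the probability needed for Theorems \ref{thm:main} and \ref{thm:wild} goes into checking one deterministic property. We drop the index $n$ when convenient, and write $\eps_{\min},\eps_{\max}$ for the extreme radii.

\begin{defn}[Resolved]
A graph on $\cX_n$ with radii in $(0,1]$ is \emph{$(\kappa,\ell)$-resolved} if the following hold at every vertex $x$.
\begin{description}
\item[(R1)] Every $y\in\NB(x)$ has $\rho(x,y)\leq\eps(x)+\kappa\eps(x)^2$.
\item[(R2)] If $y\in X$ and $\rho(x,y)>\eps(x)$, some $x'\in\NB(x)$ has $\rho(x',y)\leq\rho(x,y)-\eps(x)+\kappa\eps(x)^2$.
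\item[(R3)] If $y\in\cX_n$ and $\rho(x,y)\leq\eps(x)$, then $\hop(x,y)\leq\ell$.
\end{description}
\end{defn}

\begin{lem}\label{lem:random}
Assume $(\star)$ and put
\[
\delta_n=\left(\frac{32\log n}{c_0\lambda^2n}\right)^{1/d},\qquad\kappa_n=\max\{\eta_n,\,4\delta_n/g_n^2\}.
\]
Then $\kappa_n\to0$ and $n\kappa_ng_n^2\to\infty$, and a.s.\ $G_n$ is $(\kappa_n,2)$-resolved for all large $n$.
\end{lem}
\begin{proof}
The two limits follow from \eqref{eq:degree} and $d\geq1$, and (R1) is part of ($\star$).

Let $Z$ be a maximal $\delta_n$-separated subset of $X$. The balls $B(z,\delta_n/2)$ are disjoint, so $|Z|\leq n$ for large $n$. By Chernoff's bound, with probability at least $1-n^{-3}$ every $B(z,\delta_n)$ contains at least $16\lambda^{-2}\log n$ vertices. Condition on such a sample and on the radii.

Say that $x$ \emph{sees} $z\in Z$ if $\rho(x,z)\leq\eps(x)-\delta_n$. If vertices $x$ and $y$, possibly equal, both see $z$, then
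\[
P\big(\NB(x)\cap\NB(y)\cap B(z,\delta_n)=\emptyset\big)\leq(1-\lambda^2)^{16\lambda^{-2}\log n}\leq n^{-16}.
\]
There are at most $n^3$ triples. By Borel-Cantelli, a.s.\ all these intersections are nonempty for large $n$. We also take $n$ so large that $4\delta_n\leq g_n$.

For (R2), let $q$ lie on a geodesic from $x$ to $y$, at distance $\eps(x)-2\delta_n$ from $x$. Then $x$ sees a point of $Z$ within $\delta_n$ of $q$, so some $x'\in\NB(x)$ lies within $2\delta_n$ of $q$. Thus $\rho(x',y)\leq\rho(x,y)-\eps(x)+4\delta_n$, and $4\delta_n\leq\kappa_n\eps(x)^2$.

For (R3), let $q$ lie on a geodesic from $x$ to $y$, at distance $\min\{g_n/2,\rho(x,y)\}$ from $y$. Then $\rho(x,q)\leq\eps(x)-g_n/2$ and $\rho(y,q)\leq\eps(y)-g_n/2$. Both vertices see a point of $Z$ within $\delta_n$ of $q$, so $\NB(x)\cap\NB(y)\neq\emptyset$.
\end{proof}

For the rest of this section, and in Theorem \ref{thm:finite}, we assume that
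\begin{equation}\label{eq:standing}
\text{the graph is $(\kappa,\ell)$-resolved,}\qquad\kappa\leq1/12,\qquad n\kappa\eps_{\min}^2>1.
\end{equation}
Edges have length at most $2\eps_{\max}$, so $T(a)$ lies within distance $R=2\ell\eps_{\max}$ of $a$.

By (R3) and (R2), a vertex $x\notin T(b)$ has an out-neighbor closer to $b$ by at least $(1-\kappa)\eps(x)$. Repeating this step gives a simple directed path ending in $T(b)$, which we call a \emph{descent path}. Also, (R2) shows that every point of $X$ is within $\eps_{\max}$ of its nearest vertex.

The operator $M$ is monotone and satisfies $M(\alpha+\beta v)=\alpha+\beta Mv$ for all real $\alpha,\beta$. Outside $T(a)\cup T(b)$, equation \eqref{eq:game} gives
\begin{equation}\label{eq:almost}
u_{ab}\leq Mu_{ab}\leq u_{ab}+1/n.
\end{equation}
We compare such functions with a slightly concave function of distance. Let
\[
\phi(t)=t-2\kappa t^2,
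\]
which is increasing and $1$-Lipschitz on $[0,3]$.

\begin{lem}[Barrier]\label{lem:barrier}
Let $y\in X$, and let $W$ be a set of vertices $x$ with $\rho(x,y)>\eps(x)$. Suppose $v\leq Mv+1/n$ on $W$. Let $w=\alpha+\beta\phi(\rho(\cdot,y))$, where $n\beta\kappa\eps_{\min}^2>1$. If $v\leq w$ at all vertices outside $W$, then $v\leq w$ at all vertices.
\end{lem}
\begin{proof}
Take $x\in W$ and write $t=\rho(x,y)$ and $\eps=\eps(x)$. By (R1), the largest value of $\rho(\cdot,y)$ on $\NB(x)$ is at most $t+\eps+\kappa\eps^2$. By (R2), the smallest is at most $t-\eps+\kappa\eps^2$. Hence
\[
Mw(x)\leq\alpha+\beta\left(\frac{\phi(t+\eps)+\phi(t-\eps)}2+\kappa\eps^2\right)=w(x)-\beta\kappa\eps^2<w(x)-\frac1n.
\]
If $\gamma=\max(v-w)$ were positive, it would be attained at some $x\in W$. There we would have $v(x)\leq Mv(x)+1/n\leq Mw(x)+\gamma+1/n<w(x)+\gamma$, a contradiction.
\end{proof}

Each inequality in this proof involves the radius of a single vertex. This is why no relation between different radii is needed.

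\begin{lem}[Cone bounds]\label{lem:cones}
Let $a,b$ be separated, with $L=\rho(a,b)-R>0$. At every vertex $x$,
\[
(1-4\kappa)\left(1-\frac{\rho(x,b)}L\right)\leq u_{ab}(x)\leq\frac{\rho(a,x)}{(1-2\kappa)L}.
\]
\end{lem}
\begin{proof}
Let $W$ be the complement of $T(a)\cup T(b)$. By (R3), every $x\in W$ is farther than $\eps(x)$ from both $a$ and $b$. On $T(b)$ we have $\rho(\cdot,a)\geq L$, and on $T(a)$ we have $\rho(\cdot,b)\geq L$. In view of \eqref{eq:almost}, Lemma \ref{lem:barrier} applies with $\alpha=0$ and $\beta=1/\phi(L)\geq1$, first to $u_{ab}$ with $y=a$ and then to $1-u_{ab}$ with $y=b$. It gives
\[
\frac{\phi(L)-\phi(\rho(x,b))}{\phi(L)}\leq u_{ab}(x)\leq\frac{\phi(\rho(a,x))}{\phi(L)}.
\]
Now use $(1-2\kappa)t\leq\phi(t)\leq t$ for $t\leq1$, and $\phi(L)-\phi(t)\geq(1-4\kappa)(L-t)$ for $t\leq L$. When $\rho(x,b)>L$, the claimed lower bound is negative and holds trivially.
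\end{proof}

\begin{lem}\label{lem:positive}
If $a,b$ are separated, then $U(a,b)\geq4^{-n}$.
\end{lem}
\begin{proof}
Follow a descent path from $a$ to $T(b)$, and let $x$ be the vertex just after its last visit to $T(a)$. Then $\hop(a,x)\leq\ell+1\leq m$. By \eqref{eq:game}, from $x$ onward the value at each vertex is at least a quarter of the value at the next. The last value is $1$.
\end{proof}

\begin{remark}
Starting from any function with values in $[0,1]$, $3n^2$ iterations of \eqref{eq:game} compute $u_{ab}$ to within $e^{-3n}$. By Lemma \ref{lem:positive}, all the values $U(a,b)$ are therefore computable in polynomial time with exponentially small relative error. Such errors affect none of our conclusions.
\end{remark}

Under ($\star$), Lemmas \ref{lem:random} and \ref{lem:cones} applied to $u_{x_1x_2}$ also justify the choice of reference vertex. Provided $m\eps_{\max}\to0$, a.s.\ for large $n$ we have
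\begin{equation}\label{eq:ref}
\rho(a,o)\geq\rho_{12}/3\qquad\text{for every vertex }a.
\end{equation}
The upper cone bound gives this when $o=x_1$, and the lower one when $o=x_2$.

\section{Recovery of scale and distance}

\subsection{Graphs with a continuous scale}

The following bound is deterministic and has no constant depending on the space.

\begin{thm}\label{thm:finite}
Assume \eqref{eq:standing}. Let $\eps_-(a)$ and $\eps_+(a)$ be the smallest and largest radii within $m$ hops of $a$. If $a,b$ are separated, then $\rho(a,b)\geq(1-\kappa)m\eps_-(a)$. If moreover $\rho(a,b)>R$, then
\[
(1-4\kappa)\,\frac{(1-\kappa)m\eps_-(a)-R}{\rho(a,b)-R}\leq U(a,b)\leq\frac{1+\kappa}{1-2\kappa}\cdot\frac{m\eps_+(a)}{\rho(a,b)-R}.
\]
\end{thm}
\begin{proof}
By (R1), a vertex within $m$ hops of $a$ is within distance $(1+\kappa)m\eps_+(a)$ of $a$. The upper bound follows from Lemma \ref{lem:cones}.

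A descent path from $a$ to $T(b)$ has more than $2m-\ell>m$ steps. The vertex $x$ reached after $m$ steps satisfies
\[
0\leq\rho(x,b)\leq\rho(a,b)-(1-\kappa)m\eps_-(a).
\]
This proves the first claim, and Lemma \ref{lem:cones} at $x$ gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on the event of probability one on which Lemma \ref{lem:random} holds and the rescaled radii converge. All radii are of order $g_n$. Descent paths give $H_n\leq\ell+1/((1-\kappa_n)\eps_{\min})$. The vertices are $\eps_{\max}$-dense in a space of diameter $1$, so $H_n\geq(1-2\eps_{\max})/(2\eps_{\max})$. Hence $m\asymp g_n^{-1/2}$. In particular, $mg_n\to0$ and $R=o(mg_n)$.

Vertices within $m$ hops of each other are at distance $O(mg_n)$. Uniform continuity of $\beps$ therefore gives $\eps_\pm(a)/\eps_n(a)\to1$ uniformly in $a$. By the first claim of Theorem \ref{thm:finite}, $R=o(\rho(a,b))$ uniformly over separated pairs. By the second, uniformly over such pairs,
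\begin{equation}\label{eq:U}
U(a,b)=(1+o(1))\,\frac{m\,\eps_n(a)}{\rho(a,b)}.
\end{equation}

A pair that is not separated has distance at most $4m\eps_{\max}\to0$, so the estimate $0$ is uniformly accurate for it. For the same reason, \eqref{eq:ref} shows that $(a,o)$ and $(o,o')$ are separated for large $n$. Substituting \eqref{eq:U} into \eqref{eq:est} gives
\[
\heps_n(a)=(1+o(1))\frac{\eps_n(a)}{\rho_{12}}\qquad\text{and}\qquad\hrho_n(a,b)=(1+o(1))\frac{\rho(a,b)}{\rho_{12}},
\]
uniformly over vertices and over separated pairs respectively.
\end{proof}

\begin{remark}
If $\beps$ is Lipschitz, the same proof bounds both errors in Theorem \ref{thm:main} by
\[
O\Big(\big(n\log n/k^2\big)^{1/d}+\sqrt{g_n}+\eta_n+\max_{\cX_n}|g_n^{-1}\eps_n-\beps|\Big),\qquad k=ng_n^d,
\]
with a constant depending on the model and on $\rho_{12}$.
\end{remark}

\subsection{Extension to annular kernels}\label{sec:annulus}

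To model products that are complementary without being redundant, \cite{HSJ} also allows a vertex to link only to points in an annulus. The game mainly uses the longest edges, so this causes little trouble.

\begin{cor}
Fix $\tau\in(0,1)$. In Theorem \ref{thm:main}, require edge probability at least $\lambda$ only for pairs with $(1-\tau)\eps_n(x)\leq\rho(x,y)<\eps_n(x)$. The conclusions still hold, with $\ell=2\lceil5/\tau\rceil$.
\end{cor}
\begin{proof}
It suffices to prove Lemma \ref{lem:random} with this $\ell$. Now say that $x$ sees $z$ if $(1-\tau)\eps(x)+\delta_n\leq\rho(x,z)\leq\eps(x)-\delta_n$. Since $\delta_n=o(g_n)$, only the proof of (R3) changes.

Suppose first that $\rho(x,y)\leq\tau\eps(x)/4$, and take any $q\in X$ with $\rho(x,q)=(1-\tau/2)\eps(x)$. Since $\eps(y)/\eps(x)\to1$ uniformly, both $x$ and $y$ see a point of $Z$ within $\delta_n$ of $q$. Hence $\hop(x,y)\leq2$. If only $\rho(x,y)\leq\eps(x)$, divide a geodesic from $x$ to $y$ into $\lceil5/\tau\rceil$ equal pieces, and replace each division point by a vertex within $2\delta_n$. For large $n$, consecutive vertices fall under the first case.
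\end{proof}

\section{Recovery with arbitrary radii}\label{sec:wild}

When the radii are irregular, neither $T(a)$ nor the set of vertices within $m$ hops of $a$ need resemble a ball, and \eqref{eq:U} can fail. We show instead that $\rho(a,b)u_{ab}$ is nearly independent of $b$ on a small sphere around $a$. A maximum principle then carries this independence inward.

The value is propagated along chains of points. For $y,z\in X\setminus\{a\}$, define
\[
h_a(y,z)=\sup\prod_{i=0}^{J-1}\left(1-\frac{\rho(y_i,y_{i+1})}{\rho(a,y_i)}\right)_+,
\]
where the supremum is over finite chains $y=y_0,\dots,y_J=z$ in $X\setminus\{a\}$. This quantity is unchanged when $\rho$ is rescaled. Concatenating chains gives $h_a(y,z)\geq h_a(y,y')h_a(y',z)$.

If $z$ lies on a geodesic from $a$ to $b$, the one-step chain gives $h_a(b,z)\geq\rho(a,z)/\rho(a,b)$. Near a conical point this is almost true in every direction, because a chain can turn at negligible cost by spiraling slowly.

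\begin{lem}\label{lem:spiral}
Let $a$ be conical, $b\neq a$ and $\theta<1$. There are arbitrarily small $s>0$ such that $\rho(a,b)\,h_a(b,z)>\theta s$ for every $z$ with $\rho(a,z)=s$.
\end{lem}
\begin{proof}
Let $(X,\rho/s_j,a)$ converge to a cone $C$ of one of the two permitted kinds. Write $0$ for its apex, $|y|$ for the distance to the apex, and $y\mapsto ty$ for its dilations. If the lemma fails, then for all large $j$ there is $z_j$ with
\[
\rho(a,z_j)=s_j\qquad\text{and}\qquad\rho(a,b)\,h_a(b,z_j)\leq\theta s_j.
\]
Let $\sigma$ be a unit-speed geodesic from $a$ to $b$. Bounded closed subsets of $C$ are compact. Along a diagonal subsequence, therefore, $z_j$ converges to some $z\in C$, and $\sigma(Ks_j)$ converges to some $y_K\in C$ for every integer $K\geq1$. We have $|z|=1$, $|y_K|=K$, and
\[
h_a(b,z_j)\geq\frac{Ks_j}{\rho(a,b)}\,h_a(\sigma(Ks_j),z_j).
\]
Every finite chain in $C\setminus\{0\}$ is a limit of chains in the rescaled spaces, and its weight depends continuously on finitely many distances. So, with $h_0$ computed in $C$,
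\begin{equation}\label{eq:contra}
K\,h_0(y_K,z)\leq\theta\qquad\text{for every }K.
\end{equation}

Let $K\to\infty$ along a subsequence on which $y_K/K$ converges to some $\zeta_0$. A one-step chain gives $h_0(y_K,K\zeta_0)\geq1-o(1)$. Join $\zeta_0$ to $z$ by a Lipschitz path $\zeta:[0,1]\to\{y\in C:|y|=1\}$. In a Euclidean cone, use a geodesic of the base. In a convex cone, normalize the segment from $\zeta_0$ to $z$; if $\zeta_0=-z$, pass through a third unit vector, which exists because the dimension is at least two.

Consider the spiral $\xi(t)=K^{1-t}\zeta(t)$. Chains along increasingly fine partitions of it give
\[
h_0(K\zeta_0,z)\geq\exp\left(-\int_0^1\frac{|\dot\xi(t)|}{|\xi(t)|}\,dt\right).
\]
With $A=\log K$, the integrand is $(A^2+|\dot\zeta|^2)^{1/2}$ in a Euclidean cone and $\|A\zeta-\dot\zeta\|$ in a normed space. In both cases it differs from $A$ by at most $|\dot\zeta|$, and the difference tends to zero for almost every $t$. In the normed case, this is because wherever $\zeta$ is differentiable,
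\[
\|\zeta(t)-A^{-1}\dot\zeta(t)\|=\|\zeta(t-A^{-1})\|+o(A^{-1})=1+o(A^{-1}).
\]
By dominated convergence the integral is $\log K+o(1)$. Hence $Kh_0(y_K,z)\geq1-o(1)$, contradicting \eqref{eq:contra}.
\end{proof}

\begin{thm}\label{thm:ratio}
Fix $m>\ell$. Let $G_n$ be $(\kappa_n,\ell)$-resolved, with $\kappa_n\to0$, $\eps_{\max}\to0$ and $n\kappa_n\eps_{\min}^2\to\infty$. Suppose vertices $a_n,b_n,b_n'$ converge to points $a,b,b'$, where $a$ is conical and $b,b'\neq a$. Then
\[
\frac{U(a_n,b_n)}{U(a_n,b_n')}\to\frac{\rho(a,b')}{\rho(a,b)}.
\]
The index $n$ may be restricted to any subsequence.
\end{thm}
\begin{proof}
Both pairs are separated for large $n$. Write $u_n=u_{a_nb_n}$ and $u_n'=u_{a_nb_n'}$. For $y\in X$, define the lower limit
\[
\ul(y)=\lim_{t\downarrow0}\,\liminf_{n\to\infty}\,\min\{u_n(x):x\in\cX_n,\ \rho(x,y)\leq t\}.
\]
Lemma \ref{lem:cones} gives $\ul(b)=1$.

\emph{Step 1: a Harnack inequality.} We claim that for $y\neq a$ and $y'\in X$,
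\begin{equation}\label{eq:harnack}
\ul(y')\geq\ul(y)\left(1-\frac{\rho(y,y')}{\rho(a,y)}\right)_+.
\end{equation}
We may assume $\ul(y)>0$. Fix $0<\alpha<\ul(y)$ and $0<L<\rho(a,y)$. For some $t>0$ and all large $n$, we have $u_n\geq\alpha$ within distance $t$ of $y$. Let
\[
W=\{x\in\cX_n:t<\rho(x,y)<L\}\setminus T(b_n).
\]
For large $n$ this set misses $T(a_n)$, and $t>\eps_{\max}$. The inequality
\[
u_n\geq\alpha\left(1-\frac{\phi(\rho(\cdot,y))}{\phi(L)}\right)
\]
holds outside $W$, since there either $u_n\geq\alpha$ or the right side is nonpositive. Apply Lemma \ref{lem:barrier} to $-u_n$ with $\beta=\alpha/\phi(L)$, which is allowed because $n\kappa_n\eps_{\min}^2\to\infty$. The inequality then holds at all vertices. Let $n\to\infty$, so that $\phi$ tends uniformly to the identity. Then let $\alpha\uparrow\ul(y)$ and $L\uparrow\rho(a,y)$. As $\ul\geq0$, this proves \eqref{eq:harnack}.

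Iterating \eqref{eq:harnack} along chains from $b$ gives $\ul(z)\geq h_a(b,z)$ for all $z\neq a$.

\emph{Step 2: comparison on a shell.} Fix $\theta\in(0,1)$. By Lemma \ref{lem:spiral}, there is $0<s<\min\{\rho(a,b),\rho(a,b')\}$ such that $\rho(a,b)\ul(z)>\theta s$ whenever $\rho(a,z)=s$. Put
\[
f_n=\rho(a,b)\,u_n\qquad\text{and}\qquad f_n'=\theta\,\rho(a,b')\,u_n'.
\]
For large $n$, we have $f_n\geq f_n'$ at all vertices with $s\leq\rho(a,x)\leq s+2\eps_{\max}$. Otherwise a subsequence of violating vertices would converge to some $z$ with $\rho(a,z)=s$. Along it, the lower limit of $f_n$ would exceed $\theta s$, while Lemma \ref{lem:cones} bounds the upper limit of $f_n'$ by $\theta s$.

\emph{Step 3: comparison inside the shell.} Let $\gamma$ be the maximum of $f_n'-f_n$ over vertices within $s+2\eps_{\max}$ of $a$. Suppose that $\gamma>0$, attained at $x$. By Step 2, $\rho(a,x)<s$, so $f_n'\leq f_n+\gamma$ on $\NB(x)$. Both functions vanish on $T(a_n)$, so $x\notin T(a_n)$. For large $n$, $x$ also lies outside $T(b_n)$ and $T(b_n')$. Thus \eqref{eq:game} gives
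\[
\gamma=(1-1/n)\big(Mf_n'(x)-Mf_n(x)\big)\leq(1-1/n)\gamma,
\]
which is impossible. So $f_n\geq f_n'$ at every vertex in $B(a,s)$.

For large $n$, this ball contains all vertices within $m$ hops of $a_n$. Therefore
\[
\rho(a,b)\,U(a_n,b_n)\geq\theta\,\rho(a,b')\,U(a_n,b_n').
\]
Both sides are positive by Lemma \ref{lem:positive}. Exchange $b$ and $b'$, and let $\theta\uparrow1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wild}]
Almost surely Lemma \ref{lem:random} holds and the $x_i$ are distinct and conical. Consider a subsequence along which vertices $a_n,b_n$ converge to distinct points $a,b$, with $a$ conical, and along which the reference pair $(o,o')$ of $a_n$ is constant. By \eqref{eq:ref}, $o\neq a$. Theorem \ref{thm:ratio}, applied at $a$ and at $o$, gives
\[
\hrho_n(a_n,b_n)=\frac{U(a_n,o)}{U(a_n,b_n)}\cdot\frac{U(o,o')}{U(o,a_n)}\to\frac{\rho(a,b)}{\rho(a,o)}\cdot\frac{\rho(o,a)}{\rho(o,o')}=\frac{\rho(a,b)}{\rho_{12}}.
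\]
For $(a_n,b_n)=(x_i,x_j)$, every subsequence has a further subsequence of this kind, which proves the first statement. If all points are conical, compactness gives the same for any sequence of pairs at distance at least $t$. This proves the second.
\end{proof}

\section{Sharpness of the degree condition}\label{sec:lower}

We need a $d$-dimensional space in which many annuli have little more mass than a single ball of the same width. A self-similar tree has this property.

\subsection{Construction of the space}

Let $N=6^d$, and let $Y_0$ be an edge of length $1$. To obtain $Y_{j+1}$ from $Y_j$, divide each edge into six equal edges, and attach $N-6$ new edges of length $6^{-j-1}$ at its midpoint. Then $Y_j$ is a tree with $N^j$ edges and degrees at most $N$. Let $(X,\rho)$ be the completion of $\bigcup_jY_j$ in the path metric.

Each edge of $Y_j$ generates a \emph{cell} of level $j$. This is a copy of $X$ scaled by $6^{-j}$, which meets other cells of that level only at the two ends of the edge. By induction on the construction, every point of the cell is within $6^{-j}$ of each end. So $X$ is a compact geodesic space, and any two points are joined by a unique arc.

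Let $\mu$ be the law of the point obtained by repeatedly choosing one of the $N$ subcells uniformly. It gives mass $N^{-j}$ to each cell of level $j$. A ball of radius $3\cdot6^{-j}$ contains such a cell, and a ball of radius $6^{-j}$ meets at most $2N$ of them. Hence $\mu(B(x,s))\asymp s^d$.

Let $\nu$ be the law of the distance from an end of $Y_0$ to a $\mu$-random point. By symmetry it is the same for both ends. The nearer ends of the first-level cells are at distances $0,\frac16,\dots,\frac56$, where $\frac36$ occurs $N-5$ times and every other value once. By self-similarity, the base-six digits under $\nu$ are independent, and each digit other than $3$ has probability $1/N$. In particular $\nu$ has no atoms.

\begin{lem}[Light annuli]\label{lem:annuli}
Let $x\in X$ and $g>0$, and let $i,j\geq1$ be integers with $6^{-j}\leq g/4$. The interval $[g,g+6^{-j})$ contains $2^i$ disjoint intervals $I$ of length $6^{-i-j}$ such that
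\[
\mu\{y:\rho(x,y)\in I\}\leq2N^{-i}\mu(B(x,2g)).
\]
\end{lem}
\begin{proof}
Let $F$ be a cell of level $j$ containing $x$, with ends $q_1,q_2$, and put $\alpha_e=6^j\rho(x,q_e)$. Let $F'$ be another cell of level $j$. The arcs from $x$ to $F'$ all leave $F$ through one end $q_e$, cross a fixed number of whole edges of $Y_j$, and enter $F'$ through one end. So if $y$ has law $\mu$ conditioned on $F'$, the fractional part of $6^j\rho(x,y)-\alpha_e$ has law $\nu$.

Call $t\in\RR$ \emph{light} if, for both $e=1$ and $e=2$, none of the first $i$ base-six digits of the fractional part of $t-\alpha_e$ equals $3$. Take any half-open interval of length $6^{-l}$, with $l\geq0$, and divide it into six equal half-open parts. For fixed $e$, the set where digit $l+1$ equals $3$ is a single arc of length $6^{-l-1}$ modulo $6^{-l}$. It meets at most two of the parts. Thus at least two parts avoid this set for both values of $e$. Starting from $[6^jg,6^jg+1)$ and repeating $i$ times gives $2^i$ disjoint intervals of length $6^{-i}$ consisting of light numbers. Let the intervals $I$ be these, multiplied by $6^{-j}$.

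Modulo $1$, the set $6^jI-\alpha_e$ meets at most two base-six intervals of length $6^{-i}$. Neither has a digit $3$, so each has $\nu$-mass $N^{-i}$. The annulus $\{y:\rho(x,y)\in I\}$ therefore occupies a fraction at most $2N^{-i}$ of every cell $F'\neq F$. Cells have diameter at most $2\cdot6^{-j}\leq g/2$. So the annulus misses $F$, and every cell it meets lies in $B(x,2g)$. Summing over cells finishes the proof.
\end{proof}

\subsection{Two metrics with the same graph}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix an end $q$ of $Y_0$ and let $f=1+\rho(q,\cdot)$. This function is $1$-Lipschitz with values in $[1,2]$. Let $\rho'(x,y)$ be the integral of $f$ along the arc from $x$ to $y$. Then $\rho'$ is a geodesic metric with $\rho\leq\rho'\leq2\rho$, so its balls also have mass of order $s^d$. We leave its diameter unnormalized, since rescaling a metric and its radii together changes nothing.

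With positive probability, $x_1,x_2$ lie within $1/4$ of $q$, and $x_3,x_4$ lie within $1/4$ of the other end of $Y_0$. Balls in a tree are convex, so on this event $\rho'(x_1,x_2)\leq\frac54\rho(x_1,x_2)$ and $\rho'(x_3,x_4)\geq\frac74\rho(x_3,x_4)$. This proves the first property.

For the second, write $g=g_n$. The hypothesis says $ng^{2d}=o(\log n)$. Put
\[
w=\max\big\{\sqrt g,\ (ng^{2d}/\log n)^{1/(2d)}\big\},
\]
so that $w\to0$ and $n(g^2/w)^d=o(\log n)$. Choose integers $j$ and $i$ with
\[
wg/6<6^{-j}\leq wg\qquad\text{and}\qquad3g^2\leq6^{-i-j}<18g^2.
\]
Then $6^i>w/(108g)\geq g^{-1/2}/108$. Since $g\leq n^{-1/(3d)}$ for large $n$, we get $2^i\geq n^c$ for a constant $c>0$. Around any $x$, Lemma \ref{lem:annuli} now supplies at least $n^c$ disjoint annuli. They have width at least $3g^2$, radii in $[g,(1+w)g]$, and mass at most
\[
\pi_n=O\big((g^2/w)^d\big)=o(\log n/n),
\]
uniformly in $x$.

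Condition on one vertex being at $x$. The counts of the other vertices in its annuli are coordinates of a multinomial vector. They are negatively associated \cite{JP}, so the probability that all are positive is at most the product of the individual probabilities. This is at most
\[
\big(1-(1-\pi_n)^{n-1}\big)^{n^c}\leq\exp\big(-n^{c-o(1)}\big).
\]
By a union bound and Borel-Cantelli, a.s.\ for large $n$ every vertex has an empty annulus. Let $\eps_n(x)$ be the middle radius of the innermost empty one, or $g$ if there is none. Put $\eps_n'(x)=f(x)\eps_n(x)$. Then $g^{-1}\eps_n\to1$ and $g^{-1}\eps_n'\to f$ uniformly.

Take vertices $x,y$ and write $\eps=\eps_n(x)$. For large $n$ we have $|\rho(x,y)-\eps|>g^2$ and $(\eps+g^2)^2<2g^2$. Over an arc of length $t$ starting at $x$, the integral of $f$ differs from $f(x)t$ by at most $t^2/2$. If $\rho(x,y)<\eps-g^2$, then
\[
\rho'(x,y)\leq f(x)\eps-g^2+\eps^2/2<\eps_n'(x).
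\]
If $\rho(x,y)>\eps+g^2$, the initial piece of the arc of length $\eps+g^2$ already gives
\[
\rho'(x,y)\geq f(x)\eps+g^2-(\eps+g^2)^2/2>\eps_n'(x).
\]
So the two ball graphs have the same edges.
\end{proof}

\section{Conclusions}

Metric recovery from directed unweighted graphs does not depend on Euclidean structure or on a diffusion limit. It rests on two facts: distances are realized by paths, and each out-neighborhood is centered at its vertex. Tug-of-war turns these into an estimator that is consistent at degree $\omega(\sqrt{n\log n})$, and this threshold is optimal over geodesic spaces of any given integer dimension.

Three questions remain open. First, we require either continuity of the radii or conical points, and we do not know whether both can be dropped at once. The $k$-nearest neighbor graph of a self-similar fractal is a natural test case. Second, Theorem \ref{thm:lower} is a worst-case statement and uses radii that depend on the sample, as the model of \cite{HSJ} permits. Particular spaces or particular rules for the radii may allow lower degrees. Third, our estimator tolerates missing edges but not spurious long ones, and a version robust to such edges would be needed for most real networks.

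\end{document}
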